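# Logarithmically many Fourier lines recover every sparse signal

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many blocks of Fourier measurements are needed to recover all $s$-sparse complex measures on $\mathbb{R}^d$, $d\ge2$, from noise-free data, when each block is a line through the origin. No choice of $(d-1)\lfloor\log_2 2s\rfloor$ lines determines all these measures, whereas almost every choice of more than $(d+4)\log_2 2s$ lines does. Minimizing the total variation norm, the gridless form of $\ell^1$ minimization, recovers all of them from three times as many lines. It needs only $(1+o(1))\,d\log_2 s$ lines when $d$ and $s$ both tend to infinity. No assumption is made on the signs or on the separation of the atoms. In the plane, it follows that $m$ generic X-rays determine every set of fewer than $2^{m/6-1}$ points. This settles the order of growth in a problem of Matoušek, Přívětivý and Škovroň. The results extend to blocks that are subspaces of any dimension.**

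Key-words: compressed sensing, blocks of measurements, radial lines, discrete tomography, uniform recovery, entropy.

## I. Introduction

Magnetic resonance and X-ray scanners probe the Fourier domain along lines, so the cost of an acquisition is a number of lines. Bigot, Boyer and Weiss [1] asked how many such blocks allow the exact recovery of an $s$-sparse signal. For a fixed support and random signs, their theorem requires of order $s\ln^2 n$ parallel lines for an image with $n$ pixels. For parallel lines, linear growth in $s$ cannot be avoided in general [2]. Later guarantees improve on it by exploiting the structure of the support [3], [4].

We keep all supports and all signs, and let the directions vary. A line through the origin carries the same information as a one-dimensional projection, so this is also an old question in discrete tomography.

In the plane, any $s+1$ distinct projections determine a set of $s$ points [5], [6]. For subsets of the integer lattice, $O(\sqrt s)$ arbitrary directions suffice [7]. Matoušek, Přívětivý and Škovroň [8] proved that $m$ well-chosen directions determine all planar sets of $2^{cm/\log m}$ points, and that no directions determine all sets of $C\cdot1.81712^m$ points. They left open whether the growth is exponential. In dimension $d$, the bounds known to us on the number of projections are $\Omega(d\log s)$ and $(d-1)s+1$, see [9]. Convex recovery from radial lines was studied in [10]. A number of lines independent of $s$ suffices there if the signal is fixed before the directions are drawn, but the guarantee for all signals at once is linear in $s$.

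We prove that the answer is of order $d\log s$ in every dimension, both for identifiability and for convex recovery. We also find the leading constant as $d$ and $s$ grow, and it is the same for the two problems. The main tool is an entropy inequality for generic projections. Sections II and III give the setting and the results, and Section IV treats examples. The proofs of the two theorems are in the appendices.

## II. Problem setting

### A. Notation

Logarithms are in base 2. A signal $x$ is a finite complex Borel measure on $\mathbb{R}^d$. Its total variation norm is $\|x\|=|x|(\mathbb{R}^d)$, and its Fourier transform is $\hat x(\xi)=\int e^{-i\langle\xi,p\rangle}dx(p)$. It is *$s$-sparse* if it is carried by at most $s$ points. For a matrix $\Theta$, we write $\Theta x$ for the image of $x$ under $p\mapsto\Theta p$. A *fibre* of $\Theta$ is a set $\{p:\Theta p=y\}$.

A *weight* is a finitely supported nonnegative function $w$. We write $w(V)$ for its sum over a set $V$, and $|w|$ for its total mass. We set

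$$\operatorname{Ent}(w)=\sum_p w(p)\log\frac{|w|}{w(p)} .$$

This is $|w|$ times the Shannon entropy of $w/|w|$. It is at most $|w|\log n$ if $w$ is carried by $n$ points.

### B. The sampling strategy

Fix $1\le r\le d-1$, and let $\Theta_1,\dots,\Theta_m$ be real $r\times d$ matrices. The $k$-th block of measurements is the restriction of $\hat x$ to the row space of $\Theta_k$. Since $\hat x(\Theta_k^{T}u)=\widehat{\Theta_kx}(u)$, acquiring this block amounts to knowing $\Theta_kx$. Put

$$\kappa=\left\lfloor\frac{d-1}{r}\right\rfloor .$$

For lines, $r=1$ and $\kappa=d-1$.

Split the coordinates of a point as $p=(p^{(0)},\dots,p^{(\kappa)})$. The first $\kappa$ groups have $r$ coordinates each, and the last has between $1$ and $r$. We call the family $(\Theta_k)$ *generic* if

$$\Theta_kp=\sum_{j=0}^{\kappa}t_k^{\,j}\,T_{k,j}\,p^{(j)},\qquad k=1,\dots,m, \tag{1}$$

where the matrices $T_{k,j}$ have full column rank and entries in a field $F_0\subset\mathbb{R}$, and $t_1,\dots,t_m$ are algebraically independent over $F_0$.

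A family whose $mrd$ entries are algebraically independent over $\mathbb{Q}$ is generic. Indeed, take for $t_k$ the top-left entry of the group of columns $j=1$, and define $T_{k,j}$ by (1). Then $m$ entries of the $T_{k,j}$ equal 1. The other entries and the $t_k$ are $mrd$ numbers generating the same field as before, so they are algebraically independent.

In particular, **subspaces drawn independently and uniformly at random are almost surely generic**. An explicit generic family of lines is $\Theta_k=(1,t_k,\dots,t_k^{d-1})$, where $t_k$ is the exponential of the square root of the $k$-th prime. This follows from the Lindemann–Weierstrass theorem.

### C. Minimization problem

The decoder is the following convex program over finite complex measures:

$$\min_z\|z\|\quad\text{subject to}\quad\Theta_kz=\Theta_kx,\quad k=1,\dots,m. \tag{2}$$

## III. A uniform recovery result

A block loses information when several atoms lie in one fibre. The next quantity measures this effect.

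**Definition III.1**

Let $q\ge2$ be an integer. A *$q$-bundle* for $\Theta_k$ is an integer-valued weight $\tau$ with $|\tau|\le q$, carried by one fibre of $\Theta_k$. The *overlap* of a weight $w$ is

$$\omega_k^q(w)=\max\Big\{\sum_\tau\alpha_\tau\operatorname{Ent}(\tau)\ :\ \alpha_\tau\ge0,\ \sum_\tau\alpha_\tau\tau\le w\Big\},$$

where $\tau$ ranges over the $q$-bundles for $\Theta_k$ that are carried by the support of $w$.

Our main result concerns one family of blocks and all signals at once.

**Theorem III.2**

*Let $s\ge1$ and $M=(\kappa+5)\log(2s)$.*

*(a) If $m\le\kappa\lfloor\log(2s)\rfloor$, then for any $r\times d$ matrices $\Theta_k$ there are two different sets of at most $s$ points whose counting measures give the same data.*

*Assume now that the family $(\Theta_k)$ is generic.*

*(b) Every $2s$-sparse measure $h$ satisfies*

$$\sum_{k=1}^m\|\Theta_kh\|\ge(m-M)\|h\|. \tag{3}$$

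*Hence, if $m>M$, different $s$-sparse measures give different data.*

*(c) If $m>3M$, every $s$-sparse measure $x$ is the unique solution of (2). If $m\ge5M$, then all measures $x,z$ with $\|z\|\le\|x\|$ satisfy*

$$\|z-x\|\le6\inf_{\sharp S\le s}|x|(S^c)+\frac5m\sum_{k=1}^m\|\Theta_k(z-x)\|. \tag{4}$$

*(d) For each $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon$, depending only on $\varepsilon$, such that every $s$-sparse measure $x$ is the unique solution of (2) as soon as*

$$m\ge(1+\varepsilon)(\kappa+c_\varepsilon)(\log s+c_\varepsilon).$$

By (a) and (d), identifiability and convex recovery share the sharp threshold $\kappa\log s$ when $\kappa$ and $s$ both tend to infinity. Parts (b) to (d) rest on the following inequality, whose right-hand side does not depend on the number of blocks.

**Theorem III.3**

*Let $(\Theta_k)$ be generic, let $q\ge2$, and put $C_q=\frac52q(q-1)^3$, so that $C_2=5$. Then every weight $w$ on $\mathbb{R}^d$ satisfies*

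$$\sum_{k=1}^m\omega_k^q(w)\le(\kappa+C_q)\operatorname{Ent}(w). \tag{5}$$

The proof removes one block at a time. We expand the coordinates of the points in powers of $t_m$, which breaks the configuration into a tree of smaller configurations. These inherit the overlaps of the first $m-1$ blocks. An overlap in the last block either lowers the entropy of one of $\kappa$ coordinate groups, or forces the tree to branch repeatedly. A single potential function pays for both events.

Algebraically independent directions were already used in [8], together with a graph-theoretic estimate that costs a factor $\log\log s$. Alon, Bucić and Sauermann [11] removed a similar factor for unit distances in typical norms. Their argument uses that all the edges of one direction are the same vector up to sign, which is not the case here. Entropy inequalities also appear in the list recovery of long codes [12]. The passage from (5) to convex recovery adapts the expander approach of [13], and (a) is the classical cube construction.

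*Remark:* The stability in (4) is with respect to the total variation norm of the projections. It covers errors in the amplitudes and a lack of exact sparsity. It gives no estimate of spatial resolution from noisy band-limited data.

## IV. Discussion and examples

We will often use the following consequence of (5), proved in Appendix B. For a finite set $U$, let $N(U)$ count the pairs $(p,k)$ such that $p\in U$ shares its $\Theta_k$-fibre with another point of $U$. Then

$$N(U)\le(\kappa+5)\,\sharp U\,\log\sharp U. \tag{6}$$

### A. Discrete X-rays in the plane

Let $F(m)$ be the largest $s$ such that some $m$ directions determine all planar sets of at most $s$ points. Theorem III.2(b) with $\kappa=1$, together with the upper bound of [8], gives

$$2^{m/6-1}-1\le F(m)\le C\cdot1.81712^m .$$

Hence $F(m)=2^{\Theta(m)}$.

Moving the Fourier lines away from the origin does not change this order. Any affine line in the plane lies in the zero set of the Fourier transform of a measure $\delta_0-c\,\delta_v$, where $v$ is normal to the line and has any prescribed length. Convolving $m$ such measures, with rapidly growing lengths, gives a measure with $2^m$ atoms that is invisible on all $m$ lines. So no $\lfloor\log 2s\rfloor$ affine lines determine all $s$-sparse complex measures.

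### B. Sorted projections of point clouds

A multiset of $s$ points in $\mathbb{R}^d$ can be encoded by the sorted lists of its projections on $m$ directions [9]. This encoding is injective for almost all directions if $m>(d+4)\log 2s$. It is never injective if $m\le(d-1)\lfloor\log 2s\rfloor$.

### C. Finitely many samples on each line

Take a generic family with $r=1$ and $m>2M$, and rescale each $\Theta_k$ to a unit vector, which does not change its fibres. Let $x$ be $s$-sparse and carried by the unit ball. Prony's method computes $\Theta_kx$ from the samples $\hat x(j\Theta_k^T)$, $0\le j<2s$. Thus $O(ds\log s)$ fixed samples determine every such $x$.

The signal can then be computed by the voting rule of Xu and Hassibi [14]. Let $e$ be the current error, initially $x$. Its projections are known. A *move* finds a point $z$ and a number $a\ne0$ such that $\Theta_ke(\{\Theta_kz\})=a$ for more than $m/2$ indices $k$, and subtracts $a\delta_z$ from $e$.

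Let $Z(e)$ be the total number of atoms of the $m$ projections of $e$. Initially $Z\le sm$, and each move decreases $Z$. Suppose that $e$ has $n$ atoms, with $1\le n\le2s$. By (6), more than $nm/2$ pairs $(p,k)$ consist of an atom that is alone in its fibre. So a move is available, and $Z(e)>nm/2$. Since a move changes $n$ by at most one, $n$ never reaches $2s$. The procedure therefore stops at $e=0$ after at most $sm$ moves.

By (6), two distinct points share at most $\kappa+5<m/2$ fibres. Hence $z$ is determined by $d$ of its equations, and is one of at most $(2sm)^d$ candidates. For fixed $d$, recovering $x$ from its projections takes polynomially many exact arithmetic operations.

### D. 2D Fourier matrix

Consider images on $\mathbb{Z}_P^2$, with $P\ge2s$ prime. With the parallel lines of [1, Section IV-C], recovering all $s$-sparse images requires at least $2s$ blocks. Indeed, an image carried by one line orthogonal to the blocks yields only one independent number per block.

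Take instead the wrap-around lines $\{(u,t_ku):u\in\mathbb{Z}_P\}$, with $t_1,\dots,t_m$ independent and uniform in $\mathbb{Z}_P$. If $m>18\log 2s$, then $\ell^1$ minimization recovers all $s$-sparse images with probability at least

$$1-4s\,(8ms^2)^{4s}/P. \tag{7}$$

This bound is informative only on very large grids, with $\log P$ at least of order $s\log s$.

To prove it, note that the $k$-th block gives the projection along $\Theta_k=(1,t_k)$. Form the matrix of all the equations $\Theta_k(p_i-p_{i'})=0$ in $2s$ unknown points, with the $t_k$ as indeterminates. It has at most $(8ms^2)^{4s}$ minors, each of degree at most $4s$. By the Schwartz–Zippel lemma, with probability at least (7), every nonzero minor stays nonzero at the slopes drawn.

Every subsystem then keeps its rank. By Cramer's rule, any configuration of at most $2s$ distinct points is the specialization of a configuration over $\mathbb{Z}_P(t_1,\dots,t_m)$ with the same coincidences. Proposition A.1 holds over any field, so (5) holds for weights on at most $2s$ points. The proof of Theorem III.2(c) uses no others.

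## V. Conclusion

For noise-free data, the number of radial Fourier lines needed for all $s$-sparse measures is of order $d\log s$. Random directions and total variation minimization attain this order, and they attain the optimal constant as $d$ and $s$ grow. The exact constant in the plane remains unknown. So does the validity of Section IV-D on grids whose size is polynomial in $s$, which would require a substitute for algebraic independence.

## Appendix A. Proof of Theorem III.3

We use the chain rule, the data processing inequality and Fano's inequality [15]. The last one reads as follows. If $X$ takes at most $q$ values, and a guess among these values based on $Y$ fails with probability $P_e$, then

$$H(X\mid Y)\le H_2(P_e)+P_e\log(q-1),$$

where $H_2$ is the binary entropy function.

### A. The potential

Put $\varphi(u)=u\log(e/u)$, which is increasing on $[0,1]$, and $\psi(u)=H_2(\min(u,1)/2)$ for $u\ge0$. The function $\psi$ is concave, nondecreasing and zero at $0$, hence subadditive. Moreover

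$$\min(u,1)\le\psi(u)\le1,\qquad\text{and}\qquad\psi(u)\le u\log(2/u)\ \text{ for }u\le1. \tag{8}$$

The last bound holds because $(1-z)\log\frac1{1-z}\le z\log\frac1z$ for $0\le z\le\frac12$.

For a nonzero weight $w$, let $w^{(j)}$ be its image under $p\mapsto p^{(j)}$. With $b=2q(q-1)^3$, define

$$\Psi(w)=\sum_{j=0}^{\kappa-1}\operatorname{Ent}(w^{(j)}),\qquad G(w)=|w|\,\varphi\Big(1-\frac{\max w}{|w|}\Big),$$

$$\Phi(w)=\Psi(w)+b\Big(\frac54\operatorname{Ent}(w)-G(w)\Big).$$

We claim that

$$0\le\Phi(w)\le(\kappa+C_q)\operatorname{Ent}(w). \tag{9}$$

The upper bound follows from $\operatorname{Ent}(w^{(j)})\le\operatorname{Ent}(w)$, $G\ge0$ and $C_q=5b/4$. For the lower bound, let $|w|=1$, $H=\operatorname{Ent}(w)$ and $u=1-\max w$.

- If $u\le\frac12$, then $H\ge H_2(u)\ge u\log(2/u)\ge2u$.
- If $u\ge\frac12$, then $H\ge\log\frac1{1-u}\ge2u\ge u\log(2/u)$.

In both cases, $G(w)=u\log(2/u)+u\log(e/2)\le\frac54H$, which proves (9).

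**Proposition A.1**

*Let $F_0$ be any field, and let $F_m=F_0(t_1,\dots,t_m)$ with $t_1,\dots,t_m$ algebraically independent over $F_0$. Let $\Theta_k$ be given by (1), with matrices $T_{k,j}$ over $F_0$ of full column rank. Then every nonzero weight $w$ on $F_m^d$ satisfies*

$$\sum_{k=1}^m\omega_k^q(w)\le\Phi(w).$$

This implies Theorem III.3. Indeed, the coordinates of the support of a weight on $\mathbb{R}^d$ span a finite-dimensional vector space over $F_m$. Since $F_m$ is infinite, some $F_m$-linear form on this space vanishes on no nonzero difference of two coordinates. Apply it to every coordinate. The points stay distinct, and points of a common fibre stay in a common fibre. So the entropy is unchanged, the overlaps do not decrease, and (9) gives (5).

We prove Proposition A.1 by induction on $m$. The case $m=0$ is the lower bound in (9). Assume now that $m\ge1$.

### B. The tree of coefficients

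Write $t=t_m$. Multiplying all the points by a common denominator changes none of the quantities above. So we may assume that each point of the support of $w$ is a polynomial

$$p=\sum_{\ell=0}^{L-1}t^\ell\,p[\ell],\qquad p[\ell]\in F_{m-1}^d .$$

Write $p[<\ell]=(p[0],\dots,p[\ell-1])$. For a nonzero polynomial vector, $\operatorname{ord}$ denotes the index of its first nonzero coefficient.

A *cell of depth $\ell$* is a class of points of the support having the same $p[<\ell]$. The cells of depths $0,\dots,L$ form a tree, in which cells of different depths are counted as different. The root is the whole support and the leaves are single points.

Let $V$ be a cell of depth $\ell<L$, and let $v$ be a weight carried by the support of $w$. We write $v|_V$ for the restriction of $v$ to $V$, and $v_V$ for the image of $v|_V$ under $p\mapsto p[\ell]$. Thus $v_V$ is a weight on $F_{m-1}^d$, whose values are the masses of the children of $V$. All sums over $V$ run over the cells of depth less than $L$. The chain rule gives

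$$\operatorname{Ent}(v)=\sum_V\operatorname{Ent}(v_V). \tag{10}$$

For $k<m$, the matrix $\Theta_k$ has entries in $F_{m-1}$ and acts on each coefficient separately. So if $\tau$ is a $q$-bundle for $\Theta_k$, each $\tau_V$ is one too. Also $\sum\alpha_\tau\tau\le w$ implies $\sum\alpha_\tau\tau_V\le w_V$. By (10) and the induction hypothesis,

$$\sum_{k<m}\omega_k^q(w)\le\sum_V\sum_{k<m}\omega_k^q(w_V)\le\sum_V\Phi(w_V).$$

It remains to show that $\omega_m^q(w)\le\Phi(w)-\sum_V\Phi(w_V)$. By (10), this is the inequality

$$\omega_m^q(w)\le\Big[\Psi(w)-\sum_V\Psi(w_V)\Big]+b\Big[\sum_VG(w_V)-G(w)\Big]. \tag{11}$$

### C. Entropy released by the last block

Let $\mathbf p$ be a random point with law $w/|w|$. For $p$ in the support, $j<\kappa$ and $\ell<L$, consider two conditional laws of the symbol $\mathbf p^{(j)}[\ell]$:

- $\nu_p^{j,\ell}$ is its law given $\mathbf p[<\ell]=p[<\ell]$;
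- $\bar\nu_p^{j,\ell}$ is its law given only $\mathbf p^{(j)}[<\ell]=p^{(j)}[<\ell]$.

Put $D(p)=\sum_{j,\ell}\mathrm{KL}(\nu_p^{j,\ell}\,\|\,\bar\nu_p^{j,\ell})\ge0$, where $\mathrm{KL}$ is the relative entropy. By the chain rule,

$$\begin{aligned}\Psi(w)-\sum_V\Psi(w_V)&=|w|\sum_{j,\ell}\Big(H\big(\mathbf p^{(j)}[\ell]\mid\mathbf p^{(j)}[<\ell]\big)-H\big(\mathbf p^{(j)}[\ell]\mid\mathbf p[<\ell]\big)\Big)\\&=\sum_pw(p)D(p).\end{aligned} \tag{12}$$

For $p\ne p'$, let $W(p,p')$ be the cell of depth $\operatorname{ord}(p-p')+1$ that contains $p$. It is the first cell containing $p$ but not $p'$. Set

$$\gamma_{pp'}=1-\frac{w(p)}{w(W(p,p'))}.$$

**Lemma A.2**

*Every $q$-bundle $\tau$ for $\Theta_m$ that is carried by the support of $w$ satisfies*

$$\operatorname{Ent}(\tau)\le\sum_p\tau(p)D(p)+q(q-1)^2\sum_{p\ne p'}\psi(\gamma_{pp'}),$$

*where the last sum runs over ordered pairs in the support of $\tau$.*

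*Proof.* Let $\Delta\neq0$ be the difference of two points of the bundle, and let $j$ be the first index with $\Delta^{(j)}\ne0$. The equation $\Theta_m\Delta=0$ gives

$$T_{m,j}\Delta^{(j)}=-\sum_{i>j}t^{\,i-j}\,T_{m,i}\Delta^{(i)} .$$

The matrix $T_{m,j}$ is injective and does not involve $t$. Therefore

$$j<\kappa\qquad\text{and}\qquad\operatorname{ord}\Delta^{(j)}>\operatorname{ord}\Delta. \tag{13}$$

Reveal the symbols $p^{(j)}[\ell]$, for $j<\kappa$ and $\ell<L$, in lexicographic order of $(j,\ell)$. By (13), they separate the points of the bundle. A *group* at step $(j,\ell)$ is a class of points of the bundle that agree on all earlier symbols.

For a group of $\tau$-mass $g$, let $\mathbf u$ be a random point of the group with law proportional to $\tau$, and let $X=\mathbf u^{(j)}[\ell]$. By the chain rule, $\operatorname{Ent}(\tau)$ is the sum of $gH(X)$ over all steps and groups.

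Fix a group on which $X$ is not constant, so that $2\le g\le q$. For each of its points $p$, choose a mate $p'$ in the group with a different symbol. The difference $p-p'$ vanishes in the coordinate groups before $j$, and $\operatorname{ord}(p-p')^{(j)}=\ell$. By (13), $\operatorname{ord}(p-p')<\ell$. The cell of depth $\ell$ containing $p$ is thus included in $W(p,p')$, and

$$\nu_p^{j,\ell}\big(\{p^{(j)}[\ell]\}\big)\ge1-\gamma_{pp'}. \tag{14}$$

Given $\mathbf u=p$, draw $Y$ with law $\nu_p^{j,\ell}$. The law $\bar\nu_p^{j,\ell}$ is the same for all $p$ in the group. Hence, summing over the group,

$$\sum_p\tau(p)\,\mathrm{KL}(\nu_p^{j,\ell}\,\|\,\bar\nu_p^{j,\ell})\ge g\,I(\mathbf u;Y)\ge g\,I(X;Y)=gH(X)-gH(X\mid Y). \tag{15}$$

Guess $X=Y$ when $Y$ is a possible value of $X$, and guess any possible value otherwise. By (14), and since $\tau(p)\le q-1$ and $g\ge2$, the probability of error satisfies $2P_e\le(q-1)\sum_p\gamma_{pp'}$. Fano's inequality, (8) and the subadditivity of $\psi$ give

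$$H(X\mid Y)\le\big(1+\log(q-1)\big)\psi(2P_e)\le(q-1)^2\sum_p\psi(\gamma_{pp'}).$$

Insert this in (15), use $g\le q$, and sum over all steps and groups. An ordered pair $(p,p')$ is used at most once, namely at the step that separates its two points. ∎

### D. The cost of branching

**Lemma A.3**

*Let $y_{pp'}=y_{p'p}\ge0$ be indexed by the pairs of distinct points of the support of $w$. Assume that $\sum_{p'}y_{pp'}\le w(p)$ for all $p$. Then*

$$\sum_{p\ne p'}y_{pp'}\,\psi(\gamma_{pp'})\le2\Big[\sum_VG(w_V)-G(w)\Big].$$

*Proof.* For a child $W$ of a cell $V$, let $R_W$ be the part of the left-hand side with $p\in W$ and $p'\in V\setminus W$. Each ordered pair is counted in exactly one $R_W$. We show that

$$\sum_{W\text{ child of }V}R_W\le2\Big[G(w_V)+\sum_{W\text{ child of }V}G(w|_W)-G(w|_V)\Big]. \tag{16}$$

Summing (16) over $V$ proves the lemma, because the terms with restrictions telescope and $G$ vanishes on the leaves.

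By homogeneity, assume that $w(V)=1$. For a child $W$, put

$$u=w(W),\qquad\delta=1-u,\qquad\eta=1-\frac{\max_Ww}{u}.$$

Fix a heaviest point of $W$. The pairs in $R_W$ that start at this point have $\gamma_{pp'}=\eta$, and their total $y$-mass is at most $\min(u,\delta)$. The other pairs have total $y$-mass at most $\min(u\eta,\delta)$. By (8),

$$R_W\le\min(u,\delta)\,\eta\log\frac1\eta+2\min(u\eta,\delta). \tag{17}$$

In particular, $R_W\le2u\varphi(\eta)=2G(w|_W)$. We use this bound for all the children but one, chosen of largest mass.

For that child, $G(w_V)=\varphi(\delta)$. Put $\sigma=\delta+u\eta$. The cell $V$ has a point of weight $1-\sigma$, so $G(w|_V)\le\varphi(\sigma)$. Hence

$$G(w_V)+G(w|_W)-G(w|_V)\ge\varphi(\delta)+u\varphi(\eta)-\varphi(\sigma)=\delta\log\frac\sigma\delta+u\eta\log\frac\sigma\eta .$$

If $\delta=0$ or $\eta=0$, the right-hand side and $R_W$ are both zero. Otherwise we bound the two terms.

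- Since $\log(1+z)\ge\min(z,1)$, the first term is at least $\min(u\eta,\delta)$.
- The weighted arithmetic-geometric mean inequality gives $\sigma/\eta=u+\delta/\eta\ge\eta^{-\delta}$. The second term is therefore at least $u\delta\,\eta\log\frac1\eta\ge\frac12\min(u,\delta)\,\eta\log\frac1\eta$.

By (17), their sum is at least $R_W/2$. This proves (16). ∎

### E. End of the induction

Let $(\alpha_\tau)$ attain $\omega_m^q(w)$, and put

$$y_{pp'}=\frac1{q-1}\sum_{\tau\,:\,\tau(p)\tau(p')>0}\alpha_\tau .$$

A bundle has at most $q$ points, so $\sum_{p'}y_{pp'}\le\sum_\tau\alpha_\tau\tau(p)\le w(p)$. Lemma A.2 gives

$$\omega_m^q(w)\le\sum_pw(p)D(p)+q(q-1)^3\sum_{p\ne p'}y_{pp'}\,\psi(\gamma_{pp'}).$$

Together with (12) and Lemma A.3, this is (11). Proposition A.1 and Theorem III.3 are proved. ∎

## Appendix B. Proof of Theorem III.2

### A. The lower bound (a)

Let $\ell=\lfloor\log 2s\rfloor$, and split the matrices into $\ell$ families of at most $\kappa$ members. Since $\kappa r<d$, the members of the $i$-th family have a common kernel vector $v_i$, which we take of length $3^i$. The $2^\ell$ subset sums of the $v_i$ are then distinct. The measure

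$$(\delta_0-\delta_{v_1})*\cdots*(\delta_0-\delta_{v_\ell})$$

has zero image under every $\Theta_k$. Its positive and negative parts are the counting measures of two disjoint sets of $2^{\ell-1}\le s$ points. ∎

### B. Identifiability (b) and inequality (6)

Consider a fibre on which a weight $w$ has mass $A$ and maximum $a$. Its contribution to $\omega_k^2(w)$ is at least $\min\{A,2(A-a)\}$. To see this, recall that a bundle of two distinct points has $\operatorname{Ent}=2$.

- If $a\ge A/2$, pair a heaviest point with every other point $p$, with coefficient $w(p)$. The value is $2(A-a)$.
- If $a<A/2$, represent the points by consecutive arcs of lengths $w(p)$ on a circle of length $A$. Give to the pair $\{p,p'\}$ the length of the part of the arc $p$ whose antipode lies in the arc $p'$. The value is $A$.

If $w$ is the indicator of a set $U$, a fibre with $A\ge2$ points thus contributes at least $A$. So (5) gives (6).

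If $w=|h|$ for a finitely supported measure $h$, the sum of $h$ over the fibre has modulus at least $\max(0,2a-A)$. Therefore $\|h\|-\|\Theta_kh\|\le\omega_k^2(|h|)$. By (5), every measure $h$ carried by $n$ points satisfies

$$\sum_k\|\Theta_kh\|\ge\big(m-(\kappa+5)\log n\big)\|h\|. \tag{18}$$

This proves (3). ∎

### C. Convex recovery (c)

For a finite set $U$ and a point $z\notin U$, let $n(z,U)$ be the number of indices $k$ with $\Theta_kz\in\Theta_kU$. Let $h$ be any finite complex measure. The image of $h|_U$ under $\Theta_k$ is carried by $\Theta_kU$, so

$$\|\Theta_k(h|_U)\|\le\|\Theta_kh\|+|h|\big(\{z\notin U:\Theta_kz\in\Theta_kU\}\big).$$

Summing over $k$ and applying (18) to $h|_U$, we get

$$\big(m-(\kappa+5)\log\sharp U\big)\,|h|(U)\le\sum_k\|\Theta_kh\|+\int_{U^c}n(z,U)\,d|h|(z). \tag{19}$$

Let $S$ have $s$ points. Starting from $U=S$, add to $U$ a point $z$ with $n(z,U)>2M$, as long as there is one. Each addition increases $N(U)$ by more than $2M$. After $s$ additions we would have $\sharp U=2s$ and $N(U)>2sM$, contradicting (6). So the process stops with $\sharp U<2s$. For $m\ge M$, (19) then yields

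$$(m-M)\,|h|(S)\le2M\,|h|(S^c)+\sum_k\|\Theta_kh\|. \tag{20}$$

Now let $\|z\|\le\|x\|$ and $h=z-x$. The triangle inequality on $S$ and on $S^c$ gives

$$|h|(S^c)\le|h|(S)+2|x|(S^c). \tag{21}$$

Suppose that $x$ is carried by $S$, that $z$ is feasible for (2), and that $m>3M$. Then (20) gives $|h|(S)\le\rho\,|h|(S^c)$ with $\rho<1$, and (21) forces $h=0$.

If $m\ge5M$, put $E=\frac1m\sum_k\|\Theta_kh\|$. Then (20) gives $|h|(S)\le\frac12|h|(S^c)+\frac54E$. Combined with (21), this yields

$$|h|(S^c)\le4|x|(S^c)+\tfrac52E,\qquad|h|(S)\le2|x|(S^c)+\tfrac52E .$$

Adding these two bounds proves (4). ∎

### D. The sharp constant (d)

Fix an integer $J>6/\varepsilon$, and put

$$q=2^J,\qquad K=Jq,\qquad c_\varepsilon=\max\{C_q,\ J\log(2K)\},\qquad\Lambda=(\kappa+c_\varepsilon)(\log s+c_\varepsilon).$$

Assume that $m\ge(1+\varepsilon)\Lambda$. For a finite set $U$, let

$$U'=\{z\notin U:\ n(z,U)>(m+\Lambda)/J\}.$$

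We claim that if $U$ has $u$ points, with $1\le u\le(2K)^{J-1}s$, then $U'$ has fewer than $Ku$ points.

Otherwise, choose $Q\subset U'$ with $Ku$ points. For each $k$, and each of the at most $u$ fibres that meet $U$, split the points of $Q$ in this fibre into disjoint sets of $q$ points, leaving out fewer than $q$. Each such set is a $q$-bundle with $\operatorname{Ent}=qJ$. Hence

$$\sum_k\omega_k^q(\mathbf 1_Q)>J\Big(Ku\,\frac{m+\Lambda}J-qum\Big)=Ku\,\Lambda\ge(\kappa+C_q)\,Ku\log(Ku).$$

This contradicts (5) and proves the claim.

Let $x$ be carried by a set $S$ of $s$ points. Define $U_0=S$ and $U_{i+1}=U_i\cup U_i'$. By the claim, $\sharp U_i\le(2K)^is$ for $i\le J$.

Let $h$ satisfy $\Theta_kh=0$ for all $k$. The sets $U_0',\dots,U_{J-1}'$ are disjoint subsets of $S^c$, so one of them satisfies $|h|(U_i')\le|h|(S^c)/J$. Apply (19) to $U_i$, bounding $n(z,U_i)$ by $m$ on $U_i'$ and by $(m+\Lambda)/J$ elsewhere. This gives

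$$(m-\Lambda)\,|h|(S)\le\frac{2m+\Lambda}J\,|h|(S^c)\le\frac{3m}J\,|h|(S^c).$$

Since $m-\Lambda\ge\varepsilon m/2$, we obtain $|h|(S)\le\frac6{\varepsilon J}|h|(S^c)$, and the factor is less than one. Together with (21), this shows that $x$ is the unique solution of (2). ∎
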